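# Higher Order Retractions and Existence of Minimum Points in Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a lower semicontinuous function attains its infimum on a closed subset of $\mathbb R^m$. Cambini and Carosi characterized attainment by two conditions: the recession function is nonnegative, and the terms of certain unbounded sequences can be replaced by feasible points of smaller norm and no larger value. We show that the second condition is needed only on average. It suffices to replace one probability distribution on the sequence by a feasible distribution which has no larger expected value and whose norm is smaller in the sense of higher order stochastic dominance. The order may be a nondecreasing function $k$ of the distance from the origin, and the resulting characterization holds for all problems if and only if $\sum_n1/k(n)=+\infty$. The theorem of Cambini and Carosi is contained in the case $k\equiv1$. The case $k\equiv4$ extends the cubic Frank–Wolfe theorem to lower semicontinuous objectives with nonpositive fourth divided differences along lines on each of finitely many relatively open convex pieces.

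**Key words.** existence of optimal solutions – recession function – stochastic dominance – Frank–Wolfe theorem

**AMS 2020 Math. Subj. Class.** 90C30, 90C26, 60E15, 26A51

## 1. Introduction

When a minimization problem is not coercive, its minimizing sequences may escape to infinity. A standard remedy is to require that escaping points can be moved back towards the origin at no cost. This idea appears in the compatibility condition of Baiocchi et al. [4], and Auslender [2] turned it into a necessary and sufficient condition. Cambini and Carosi [7] weakened Auslender's condition and extended it to closed feasible regions by means of a constrained recession function $f^D_\infty$.

Later developments include the book of Auslender and Teboulle [3], the characterizations of Penot [17], and the existence theorems of Ozdaglar and Tseng [16], Bertsekas and Tseng [6] and Rele and Nedić [19]. To our knowledge, all the retraction conditions in this literature compare one escaping point with one competitor. Characterizations of a different kind, based on tangency varieties, are available for semi-algebraic data (Lee, Lee and Pham [13]).

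A second line of research looks for classes of problems in which a finite infimum is always attained. This holds for quadratic functions on polyhedra (Frank and Wolfe [10]), for cubic functions on polyhedra (Andronov, Belousov and Shironin [1]; see Klatte [11]), for convex polynomial programs (Belousov and Klatte [5]), and for quadratic functions under linear constraints and one convex polynomial constraint (Lee, Li and Pham [14]).

In this paper we weaken the retraction condition of [7] without adding any assumption on the problem. Several terms of an escaping sequence may be moved together. Some of the new points may be farther from the origin, and some may have a larger value. We ask only that the expected value does not increase and that the distribution of the norm decreases in the sense of stochastic dominance. This requirement becomes weaker as the order of dominance increases. We prove that every fixed order gives a characterization of attainment, and we determine exactly how fast the order may grow with the distance $r$ from the origin. For example, growth like $r\log r$ is allowed and growth like $r\log^2r$ is not.

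The new condition also links the two lines of research. On a polyhedron there is an explicit retraction of order four which works for all cubic functions at once, and for many nonpolynomial ones. For these objectives, nonnegativity of $f^D_\infty$ alone is equivalent to the existence of a minimum point.

## 2. Preliminaries

Let $X=\mathbb R^m$ be endowed with an arbitrary norm $\|\cdot\|$. We consider the problem

$$P_D:\qquad \min f(x),\quad x\in D.$$

Throughout the paper $D\subseteq X$ is closed, $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $D_f=\{x\in D:f(x)<+\infty\}$ is nonempty. We write $\mu=\inf_Df$, and $S_D$ denotes the set of minimum points. We also put $u_+=\max\{u,0\}$.

The asymptotic cone $D_\infty$ consists of the limits of sequences $x_n/t_n$ with $x_n\in D$ and $t_n\to+\infty$. The recession function over $D$ used in [7] can be written as

$$f^D_\infty(y)=\liminf_{t\to+\infty,\ z\to y,\ tz\in D}\frac{f(tz)}{t},\qquad y\in D_\infty .$$

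It does not depend on the norm. Its zero set is denoted by $\ker(f^D_\infty)$.

Since the unit sphere is compact and $f$ is bounded below on bounded sets, $f^D_\infty\ge0$ on $D_\infty$ if and only if

$$\forall\varepsilon>0\ \ \exists C\in\mathbb R:\qquad f(x)\ge-\varepsilon\|x\|-C\quad\forall x\in D.\tag{1}$$

In particular, this holds when $\mu>-\infty$.

**Definition 1.** A sequence $\{x_n\}\subset D_f$ is *critical* if $\|x_n\|$ increases strictly to $+\infty$, $f(x_n)$ decreases strictly to $\mu$, and $x_n/\|x_n\|\to y\in\ker(f^D_\infty)$.

By a *lottery* we mean a finitely supported probability measure on $D_f$. The unit mass at $x$ is denoted by $\delta_x$. For a lottery $P$, let $r(P)$ be the least norm of a point of its support. For $t\ge0$ set

$$F^1_P(t)=P(\|x\|\le t),\qquad F^{K+1}_P(t)=\int_0^tF^K_P(s)\,ds=\frac1{K!}\int(t-\|x\|)_+^K\,dP\quad(K\ge1).$$

**Definition 2.** Given lotteries $P,Q$ and an integer $K\ge1$, we write $Q\prec_KP$ if $F^K_Q(t)\ge F^K_P(t)$ for all $t\ge0$, with strict inequality for some $t$.

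This is strict stochastic dominance of degree $K$ (see Fishburn [9]), applied to the distributions of the norm. The functions $F^K_P$ are right continuous, so $Q\prec_KP$ implies $Q\prec_{K+1}P$. Moreover, $\delta_y\prec_1\delta_x$ if and only if $\|y\|<\|x\|$.

For an integer $N\ge3$, let $\mathcal W_N$ be the set of functions on $[0,+\infty)$ of the form

$$w(s)=c+\eta(e^{-s}-s)+\sum_{i=1}^l\alpha_i(t_i-s)_+^N,\qquad c\in\mathbb R,\quad \eta,\alpha_i,t_i>0,\quad l\ge0.\tag{2}$$

The $t_i$ are the *knots* of $w$. Each such $w$ is convex, strictly decreasing and of class $C^2$. The truncated powers in (2) are the building blocks of Williamson's multiply monotone functions [20]. The next lemma collects standard properties of stochastic dominance in the form we need.

**Lemma 1.** *If $Q\prec_KP$, $N\ge\max\{K,3\}$ and $w\in\mathcal W_N$, then*

$$\int w(\|x\|)\,dQ>\int w(\|x\|)\,dP.$$

*Proof.* The function $G=F_Q^{N+1}-F_P^{N+1}$ is continuous, nonnegative and not identically zero. Hence every truncated power in (2), evaluated at $\|x\|$, has a nonnegative integral with respect to $Q-P$.

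As $t\to+\infty$,

$$N!\,G(t)=-Nt^{N-1}\int\|x\|\,d(Q-P)+O(t^{N-2}),$$

so $\int\|x\|\,d(Q-P)\le0$. Finally, the identity $N!\,e^{-s}=\int_0^\infty(t-s)_+^Ne^{-t}dt$ gives

$$\int e^{-\|x\|}\,d(Q-P)=\int_0^\infty G(t)e^{-t}\,dt>0.\qquad\square$$

## 3. Retraction concepts

An *order function* is a nondecreasing map $k:[0,+\infty)\to\{1,2,\dots\}$. The following terminology is suggested by the retractive sequences of [6].

**Definition 3.** Let $k$ be an order function. A *retraction of order $k$* of a sequence $\{x_n\}\subset D_f$ is a pair of lotteries $(P,Q)$ such that:

i) the support of $P$ consists of terms of the sequence;

ii) $\int f\,dQ\le\int f\,dP$;

iii) $Q\prec_KP$, where $K=k(r(P))$.

A retraction of order $k$ is also a retraction of every order $k'\ge k$. We now describe a class of problems for which retractions of order four always exist.

For $s_0<\dots<s_4$ put $c_i=\prod_{j\ne i}(s_i-s_j)^{-1}$. The sum $\sum_ic_ip(s_i)$ is the fourth divided difference of a function $p$. If $p$ is of class $C^4$, it equals $p^{(4)}(\xi)/24$ for some $\xi\in(s_0,s_4)$. The $c_i$ have signs $+,-,+,-,+$, and their sum is zero.

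**Definition 4.** The function $f$ is *4-concave* on a relatively open convex set $C$ if it is finite on $C$ and

$$\sum_{i=0}^4c_if(x+s_id)\le0\tag{3}$$

whenever $s_0<\dots<s_4$ and all the points $x+s_id$ lie in $C$. It is *piecewise 4-concave on $D$* if $D_f$ is the union of a bounded set and finitely many relatively open convex sets on each of which $f$ is 4-concave.

In one variable this is Popoviciu's higher order concavity [18], indexed here by the order of the difference. A $C^4$ function is 4-concave when its fourth derivative along every segment is nonpositive. A polyhedron is the union of the relative interiors of its faces, so polynomials of degree at most three are piecewise 4-concave on every polyhedron. No smoothness is required across the pieces.

**Lemma 2.** *Let $\|\cdot\|$ be the $\ell_1$ norm and let $f$ be piecewise 4-concave on $D$. Then every sequence $\{x_n\}\subset D_f$ with $\|x_n\|\to+\infty$ has a retraction of order $k\equiv4$.*

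*Proof.* There are two terms $x,x'$ with $s_1:=\|x\|<s_3:=\|x'\|$ which lie in the same convex piece and whose coordinates have the same signs in $\{-,0,+\}$. The points of that piece with this sign pattern form a relatively open convex set $C$, on which the norm coincides with a linear function. Put

$$x(s)=x+\frac{s-s_1}{s_3-s_1}(x'-x).$$

Then $x(s)\in C$ and $\|x(s)\|=s$ for all $s$ in an open interval containing $[s_1,s_3]$. Choose $s_0,s_2,s_4$ in this interval so that $s_0<s_1<s_2<s_3<s_4$. With $Z=c_0+c_2+c_4=-c_1-c_3$, define

$$P=\frac{-c_1\delta_x-c_3\delta_{x'}}Z,\qquad Q=\frac{c_0\delta_{x(s_0)}+c_2\delta_{x(s_2)}+c_4\delta_{x(s_4)}}Z.$$

Inequality (3) says that $\int f\,dQ\le\int f\,dP$. Furthermore,

$$F^4_Q(t)-F^4_P(t)=\frac1{6Z}\sum_{i=0}^4c_i(t-s_i)_+^3 .$$

The right-hand side is a multiple of a B-spline [8] and is nonnegative. Indeed, $s\mapsto(t-s)_+^3$ has a convex second derivative, so its mollifications have nonnegative fourth derivatives. The right-hand side is positive for $s_0<t<s_1$. Hence $Q\prec_4P$. $\square$

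The lotteries in this proof depend on the sequence and on the pieces, but not on the values of $f$.

## 4. Existence of Optimal Solutions

Our aim is to strengthen the following result, which is stated for the Euclidean norm.

**Proposition 1 (Cambini and Carosi [7, Theorem 5]).** *$S_D\ne\emptyset$ if and only if:*

*i) $f^D_\infty\ge0$ on $D_\infty$;*

*ii) whenever $\{x_n\}\subset D$, $\|x_n\|\to+\infty$, $x_n/\|x_n\|\to y\in\ker(f^D_\infty)$ and $\{f(x_n)\}$ is strictly decreasing, one can find $\rho_n\in(0,1]$, $z_n\in X$ and unit vectors $v_n$ such that $y_n=\|x_n\|(v_n-\rho_nz_n)\in D$ and, for all large $n$,*

$$\|v_n-z_n\|<1,\qquad f(y_n)\le f(x_n).$$

The proof in [7] uses a different regularization for each term of a minimizing sequence. To compare lotteries we need a single minorant of $f$ which is exact at several terms simultaneously. We construct it in one variable.

Call $v:[0,+\infty)\to\mathbb R$ a *profile* if it is lower semicontinuous and nonincreasing, $v(s)/s\to0$ as $s\to+\infty$, and $\inf v\in[-\infty,+\infty)$ is not attained. A function $g$ *supports $v$ at $a$* if $g\le v$ on $[0,+\infty)$ and $g(a)=v(a)$.

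Part a) of the next lemma is the usual regularization argument, as in [7, Lemma 1]. Part b) is the only place where the growth of the order matters.

**Lemma 3.** *Let $v$ be a profile and let $R>0$.*

*a) There are $a>R$, $c\in\mathbb R$ and $\eta>0$ such that $v$ is supported at $a$ by*

$$\sigma(s)=c+\eta(e^{-s}-s).\tag{4}$$

*b) Suppose that $\inf v=0$ and that $k$ is an order function with $\sum_n1/k(n)=+\infty$. Then there are $a>R$, $\lambda>0$ and an integer $M\ge k(a)+3$ such that $v$ is supported at $a$ by*

$$\sigma(s)=v(a)\Big(1-\frac{\lambda(s-a)}M\Big)_+^M.\tag{5}$$

*Proof.* a) Take $s'$ with $v(s')<v(R)$, and $\eta>0$ with $\eta(s'+1)<v(R)-v(s')$. The lower semicontinuous function $v(s)+\eta(s-e^{-s})$ tends to $+\infty$, so it attains its minimum $c$ at some point $a$. On $[0,R]$ it is at least $v(R)-\eta$, which exceeds its value at $s'$. Thus $a>R$.

b) Put $A=v(R)/2>0$. For an integer $M\ge1$ and $\tau>0$ let

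$$g_{M,\tau}(s)=A\Big(1-\frac s{M\tau}\Big)_+^M .$$

The set of all $\tau$ with $g_{M,\tau}\le v$ contains $R/M$ and is closed in $(0,+\infty)$. It is bounded, because $g_{M,\tau}\to A$ pointwise as $\tau\to+\infty$, while $\inf v=0$. Let $\tau_M$ be its largest element.

The function $g_{M,\tau_M}$ supports $v$ at some point $a_M$. Otherwise $v-g_{M,\tau_M}$ would have a positive minimum on $[0,2M\tau_M]$, and $\tau_M$ could be increased. Since $v>A$ on $[0,R]$ and $v>0$ everywhere, we have $R<a_M<M\tau_M$.

Set $z=a_M/(M\tau_M)\in(0,1)$. From $g_{2M,\tau_{2M}}(a_M)\le v(a_M)=A(1-z)^M$ we get

$$1-\frac{a_M}{2M\tau_{2M}}\le\sqrt{1-z}.$$

Therefore

$$\tau_{2M}\le\frac{\tau_Mz}{2(1-\sqrt{1-z})}=\tau_M\frac{1+\sqrt{1-z}}2\le\tau_M\Big(1-\frac z4\Big)=\tau_M-\frac{a_M}{4M}.$$

Summing over $M=1,2,4,\dots$ gives

$$\sum_{j\ge0}2^{-j}a_{2^j}\le4\tau_1 .$$

Suppose that $k(a_{2^j})+3>2^j$ for every $j$. Since $k$ is nondecreasing, the set $\{s:2^{j-1}<k(s)+3\le2^j\}$ is then contained in $[0,a_{2^j}]$. Hence

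$$\int_0^\infty\frac{ds}{4k(s)}\le\int_0^\infty\frac{ds}{k(s)+3}\le\sum_{j\ge0}2^{1-j}a_{2^j}<+\infty,$$

which contradicts $\sum_n1/k(n)=+\infty$.

So $M\ge k(a_M)+3$ for some $M=2^j$. For this $M$, the function $g_{M,\tau_M}$ has the form (5) with $a=a_M$ and $\lambda=M/(M\tau_M-a_M)$. $\square$

Let $\mathcal W_N(a)$ be the set of those $w\in\mathcal W_N$ which support $v$ at $a$ and have all their knots in $[a,+\infty)$. The next lemma adds a contact point to a minorant without losing the existing ones.

**Lemma 4.** *Let $v$ be a profile, $N\ge3$ and $a>0$. Assume one of the following:*

*a) $\inf v=-\infty$, and a function $\sigma$ of the form (4) supports $v$ at $a$;*

*b) $\inf v=0$, and a function $\sigma$ of the form (5), with $M>N$, supports $v$ at $a$.*

*Then there is $R$ such that, for every $b\ge R$ and every $w\in\mathcal W_N(b)$, some $\tilde w\in\mathcal W_N(a)$ satisfies $\tilde w\ge w$.*

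*Proof.* It is enough to take arbitrary sequences $b_j\to+\infty$ and $w_j\in\mathcal W_N(b_j)$, and to construct $\tilde w_j$ for all large $j$.

*Step 1: the functions $w_j$ become flat.* Since $w_j$ is convex and decreasing and supports $v$ at $b_j$,

$$|w_j'(b_j/2)|\le\frac{w_j(0)-w_j(b_j/2)}{b_j/2}\le\frac{2(v(0)-v(b_j))}{b_j}\to0 .$$

Every knot $t$ of $w_j$ satisfies $t\ge b_j$, and hence $t\le2(t-b_j/2)$. Differentiating (2) term by term, we obtain for $b_j\ge N$

$$w_j''(0)\le|w_j'(0)|\le2^{N-1}|w_j'(b_j/2)|.$$

The functions $|w_j'|$ and $w_j''$ are nonnegative and nonincreasing. So they tend to zero uniformly on $[0,+\infty)$.

It follows that $\limsup_jw_j(a)=\limsup_jw_j(s)\le v(s)$ for every fixed $s$. Also $w_j(a)\ge w_j(b_j)>\inf v$ for large $j$. Thus $w_j(a)\to\inf v$.

*Step 2: construction.* Put

$$\varepsilon=-\sigma'(a)>0,\qquad B_j=v(a)-w_j(a),\qquad\kappa_j=\varepsilon+w_j'(a).$$

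Then $\kappa_j\to\varepsilon$. Moreover, $B_j\to+\infty$ in case a) and $B_j\to v(a)>0$ in case b). For large $j$ define

$$\tilde w_j(s)=w_j(s)+B_j\Big(1-\frac{\kappa_j(s-a)}{NB_j}\Big)_+^N .$$

This function belongs to $\mathcal W_N$ and majorizes $w_j$. Its new knot is $T_j=a+NB_j/\kappa_j>a$, and its other knots are at least $b_j\ge a$. Furthermore,

$$\tilde w_j(a)=\sigma(a)=v(a),\qquad\tilde w_j'(a)=\sigma'(a).\tag{6}$$

It remains to show that $\tilde w_j\le v$ for large $j$.

*Step 3: comparison on a bounded interval.* By Step 1 and (6), $\tilde w_j$ converges in $C^2$ on compact intervals to the function $q$ given by

$$q(s)=v(a)-\varepsilon(s-a)\ \text{ in case a)},\qquad q(s)=v(a)\Big(1-\frac{\lambda(s-a)}N\Big)_+^N\ \text{ in case b)}.$$

In case a), use $v(s)/s\to0$ to choose $L>a$ such that

$$v(s)\ge v(a)-\frac{\varepsilon(s-a)}{2N}\qquad\forall s\ge L.\tag{7}$$

In case b), choose $L$ with $a+N/\lambda<L<a+M/\lambda$.

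In both cases $q''(a)<\sigma''(a)$, and $q<\sigma$ on $[0,L]\setminus\{a\}$. In case a) this holds because $\sigma''>0$ and $q$ is the tangent line of $\sigma$ at $a$. In case b) it follows from $1-1/N<1-1/M$ and from Bernoulli's inequality

$$(1-z/M)^{M/N}>1-z/N\qquad(z<M,\ z\ne0).$$

Consequently there is an open interval $U$ around $a$ on which $\tilde w_j''<\sigma''$ for all large $j$. By (6), $\tilde w_j\le\sigma$ on $U$. On the compact set $[0,L]\setminus U$, the same inequality holds for large $j$ by uniform convergence. Hence $\tilde w_j\le v$ on $[0,L]$.

*Step 4: comparison for $s>L$.* If $s\ge T_j$, then $\tilde w_j(s)=w_j(s)\le v(s)$. This settles case b), where $T_j\to a+N/\lambda<L$.

In case a), let $L<s<T_j$. Since $w_j$ is decreasing and $(1-z)^N\le1-z$ on $[0,1]$,

$$\tilde w_j(s)\le w_j(a)+B_j-\frac{\kappa_j(s-a)}N=v(a)-\frac{\kappa_j(s-a)}N .$$

By (7), this is at most $v(s)$ as soon as $\kappa_j\ge\varepsilon/2$. $\square$

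We can now prove the main result.

**Theorem 1.** *Consider problem $P_D$, with $D$ closed, $f$ lower semicontinuous and $D_f\neq\emptyset$. Fix any norm on $X$ and any order function $k$ such that*

$$\sum_{n=1}^\infty\frac1{k(n)}=+\infty.\tag{8}$$

*Then $S_D\ne\emptyset$ if and only if:*

*i) $f^D_\infty\ge0$ on $D_\infty$;*

*ii) every critical sequence has a retraction of order $k$.*

*Proof.* $\Rightarrow$) Let $x^*\in S_D$. Then $f$ is bounded below on $D$, which gives i). Given a critical sequence, choose $n$ with $\|x_n\|>\|x^*\|$. The pair $(\delta_{x_n},\delta_{x^*})$ is a retraction of order $1$, and hence of order $k$.

$\Leftarrow$) Assume i) and $S_D=\emptyset$. We construct a critical sequence which has no retraction of order $k$. After adding a constant to $f$, we may suppose that $\mu=0$ or $\mu=-\infty$. Fix $x_0\in D_f$ and set

$$v(s)=\min\big\{f(x_0),\ \inf\{f(x):x\in D,\ \|x\|\le s\}\big\},\qquad s\ge0,$$

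with $\inf\emptyset=+\infty$.

The function $v$ is real valued and nonincreasing, and $\inf v=\mu$. By compactness of balls, it is lower semicontinuous and each of its values is a value of $f$ on $D$. So its infimum is not attained. By (1), $v(s)/s\to0$. Thus $v$ is a profile, and

$$f(x)\ge v(\|x\|)\qquad\forall x\in D.\tag{9}$$

Choose points $\|x_0\|<a_1<a_2<\cdots$ recursively, using Lemma 3 a) if $\mu=-\infty$ and Lemma 3 b) if $\mu=0$. Lemma 4 applies at $a_n$ for each of the finitely many integers $N$ with $3\le N\le k(a_n)+2$. We take $a_{n+1}$ larger than $a_n+1$ and than all the corresponding thresholds $R$. We claim:

$(*)$ *If $n\le p$ and $N=k(a_n)+2$, then some $w\in\mathcal W_N$ supports $v$ at all the points $a_n,\dots,a_p$.*

Indeed, Lemma 3 a) gives an element of $\mathcal W_N(b)$, without knots, for some $b>a_{p+1}$. Since $N\le k(a_i)+2$ for $i\ge n$, we can apply Lemma 4 successively at $a_p,a_{p-1},\dots,a_n$. Each new function lies between the preceding one and $v$, so it keeps all the earlier contact points. This proves $(*)$.

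Now take $x_n\in D$ with $\|x_n\|\le a_n$ and $f(x_n)=v(a_n)$. The functions in $\mathcal W_N$ are strictly decreasing. Hence $(*)$ and (9) imply that $\|x_n\|=a_n$ and $f(x_{n+1})<f(x_n)$. Moreover, $f(x_n)\to\mu$ and $f(x_n)/\|x_n\|\to0$. By i), every cluster point of $x_n/\|x_n\|$ belongs to $\ker(f^D_\infty)$. So $\{x_n\}$ has a critical subsequence.

Suppose that this subsequence has a retraction $(P,Q)$ of order $k$. Let $n$ and $p$ be the least and the greatest index of a term in the support of $P$. Then $r(P)=a_n$, so $Q\prec_{k(a_n)}P$. With $w$ as in $(*)$, inequality (9) and Lemma 1 give

$$\int f\,dQ\ \ge\ \int w(\|x\|)\,dQ\ >\ \int w(\|x\|)\,dP\ =\ \int f\,dP .$$

This contradicts Definition 3 ii). $\square$

**Remark 1.** Proposition 1 and Theorem 1 characterize the same property. They differ in what must be verified to obtain a minimum point.

i) The points $y_n$ of Proposition 1 satisfy
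$$\|y_n\|\le\|x_n\|\big(1-\rho_n+\rho_n\|v_n-z_n\|\big)<\|x_n\|$$
for large $n$. Thus $(\delta_{x_n},\delta_{y_n})$ is a retraction of order $1$, and the sufficiency part of Proposition 1 follows from Theorem 1 with $k\equiv1$ and unit masses.

ii) Proposition 1 requires each competitor to have smaller norm and no larger value. In Theorem 1, individual points of the support of $Q$ may violate either requirement.

iii) Proposition 1 treats the terms separately. In Theorem 1, a loss at one term may be offset by a gain at another.

iv) Theorem 1 allows every constant order, and also unbounded orders such as $k(r)=\lceil(r+2)\log(r+2)\rceil$.

The next theorem shows that condition (8) cannot be weakened.

**Theorem 2.** *Let $k$ be an order function with $\sum_n1/k(n)<+\infty$. Let $X=\mathbb R$, with the absolute value as norm, and let $D=[0,+\infty)$. There is a positive continuous function $f$ which satisfies conditions i) and ii) of Theorem 1 and for which $S_D=\emptyset$.*

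*Proof.* Put $k(s)=k(0)$ for $s<0$, and define

$$\omega(s)=\int_s^\infty\frac{2\,dr}{k(r-1)},\qquad f(x)=\exp\Big(-\int_0^{|x|}\frac{ds}{\omega(s)}\Big).$$

The function $\omega$ is finite, positive, decreasing and Lipschitz on $[0,+\infty)$. So $f$ decreases strictly to $0$ on $D$. Hence i) holds and $S_D=\emptyset$.

Consider a critical sequence. Since $k(s)\to+\infty$, it has a term $a\ge1$ with $N:=k(a)-1\ge2$. On $D$, the function $h=f^{1/N}$ has the locally Lipschitz derivative $-h/(N\omega)$, and almost everywhere

$$h''(s)=\frac{h(s)}{N\omega(s)^2}\Big(\frac1N-\frac2{k(s-1)}\Big).$$

For $s\le a+1$ we have $k(s-1)\le N+1<2N$. Thus $h$ is concave on $[a-1,a+1]$. Set

$$h_\pm=h(a\pm1),\qquad H=\frac{h_-+h_+}2,\qquad\alpha_\pm=\frac12\Big(\frac H{h_\pm}\Big)^{N-1}.$$

Concavity gives $H\le h(a)$, and so

$$\alpha_-f(a-1)+\alpha_+f(a+1)=H^N\le f(a).\tag{10}$$

Jensen's inequality with weights $h_\pm/(2H)$, applied at the points $u_\pm H/h_\pm$, gives

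$$\Big(\frac{u_-+u_+}2\Big)^N\le\alpha_-u_-^N+\alpha_+u_+^N\qquad\forall u_-,u_+\ge0.\tag{11}$$

For $u_-=u_+=1$ the inequality is strict, because $h_-\ne h_+$ and $N\ge2$. Hence $\gamma:=\alpha_-+\alpha_+-1>0$.

Choose a later term $b>a+1$ of the sequence with $\gamma(b-a)\ge N(\alpha_+-\alpha_-)$, and let

$$P=\frac{\delta_a+\gamma\delta_b}{1+\gamma},\qquad Q=\frac{\alpha_-\delta_{a-1}+\alpha_+\delta_{a+1}}{1+\gamma}.$$

By (10) and $f(b)>0$, we have $\int f\,dQ\le\int f\,dP$. Since $k(r(P))=N+1$, it remains to check that

$$\alpha_-(t-a+1)_+^N+\alpha_+(t-a-1)_+^N\ge(t-a)_+^N+\gamma(t-b)_+^N\tag{12}$$

for all $t\ge0$, with strict inequality for some $t$.

The inequality is strict for $a-1<t<a$. For $t\le b$ it follows from (11) and the convexity of $u\mapsto u_+$. For $t>b$ put $z=1/(t-a)$, so that $0<z<(b-a)z<1$. By Bernoulli's inequality and the choice of $b$,

$$\begin{aligned}\alpha_-(1+z)^N+\alpha_+(1-z)^N&\ge1+\gamma-N(\alpha_+-\alpha_-)z\\&\ge1+\gamma\big(1-(b-a)z\big)\\&\ge1+\gamma\big(1-(b-a)z\big)^N.\end{aligned}$$

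Multiplying by $(t-a)^N$ gives (12). $\square$

We turn to consequences of Theorem 1. For piecewise 4-concave functions, no condition on sequences is left to verify.

**Corollary 1.** *In problem $P_D$, let the lower semicontinuous function $f$ be piecewise 4-concave on the closed set $D$. Then*

$$S_D\ne\emptyset\iff\inf_Df>-\infty\iff f^D_\infty\ge0\ \text{ on }D_\infty .$$

*Proof.* The implications from left to right are immediate from (1). None of the three statements depends on the norm, so we may use the $\ell_1$ norm. By Lemma 2, condition ii) of Theorem 1 holds with $k\equiv4$. Hence the last statement implies the first. $\square$

Corollary 1 contains the theorem of Frank and Wolfe [10] and its cubic extension [1, 11]. It also applies to objectives which need not be continuous or semi-algebraic.

**Corollary 2.** *Let $D$ be a nonempty polyhedron and let*

$$f(x)=p(x)+\sum_{i=1}^l\psi_i(|a_i^Tx-b_i|).$$

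*Suppose that $p$ is a polynomial of degree at most three. Suppose also that each $\psi_i:[0,+\infty)\to\mathbb R$ is lower semicontinuous and, outside a finite set, is of class $C^4$ with $\psi_i^{(4)}\le0$. Then the equivalences of Corollary 1 hold.*

*Proof.* Consider the hyperplanes $a_i^Tx-b_i=\pm t$, where $t$ is zero or an exceptional point of $\psi_i$. They divide the relative interiors of the faces of $D$ into finitely many relatively open convex cells. On each cell, $|a_i^Tx-b_i|$ is either constant, or affine with values in an open interval on which $\psi_i^{(4)}\le0$. So $f$ is piecewise 4-concave on $D$. It is also lower semicontinuous, and Corollary 1 applies. $\square$

Admissible choices of $\psi_i(t)$ include:

- $t^\theta$ for $\theta\in(0,1]\cup[2,3]$;
- $-t^\theta$ for $\theta\in[1,2]\cup[3,+\infty)$;
- $\log(1+t)$, $\ t/(1+t)$, $\ 1-e^{-t}$ and $-t\log t$;
- every lower semicontinuous piecewise cubic function with finitely many pieces, such as the $\ell_0$ penalty.

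The freedom to add nonpolynomial terms also yields a closedness property, which allows some nonlinear constraints.

**Corollary 3.** *Under the assumptions of Corollary 1, suppose that $f^D_\infty\ge0$ on $D_\infty$, and let $A:X\to\mathbb R^d$ be linear. Then:*

*i) the set $E=\{(Ax,r):x\in D,\ r\in\mathbb R,\ f(x)\le r\}$ is closed;*

*ii) $f+g\circ A$ attains its infimum on $D$ for every lower semicontinuous $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ which has bounded sublevel sets and is finite at some point of $A(D_f)$.*

*Proof.* i) By Corollary 1, $\mu$ is finite. Let $(u,r)$ belong to the closure of $E$. Put

$$\rho(x)=\|Ax-u\|_1,\qquad\beta(\tau)=\inf\{f(x):x\in D,\ \rho(x)\le\tau\}\quad(\tau>0).$$

As $\tau\downarrow0$, $\beta(\tau)$ increases to a limit $\beta_0\in[\mu,r]$. Choose $C>\beta_0-\mu$ and a strictly decreasing sequence $\tau_i\to0$, $i\ge1$, with $\beta(\tau_i)>\beta_0-C2^{-i}$. Put $\tau_0=+\infty$ and

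$$\psi(\tau)=2C\sum_{i\ge0}2^{-i}\big(1-e^{-\tau/\tau_{i+1}}\big),\qquad\tau\ge0 .$$

The function $\psi$ is continuous and increasing, and $\psi(0)=0$. Each term of the series has nonpositive fourth divided differences, hence so does $\psi$. The function $\rho$ is affine on each set where the sign pattern of $Ax-u$ is constant. Therefore $\Phi=f+\psi\circ\rho$ is lower semicontinuous and piecewise 4-concave on $D$.

Let $x\in D$. If $\tau_{i+1}<\rho(x)\le\tau_i$ for some $i\ge0$, then

$$\Phi(x)>\beta_0-C2^{-i}+2C2^{-i}(1-e^{-1})>\beta_0 .$$

If $\rho(x)=0$, then $\Phi(x)=f(x)\ge\beta_0$. On the other hand, $\inf_D\Phi\le\beta(\tau)+\psi(\tau)$ for every $\tau>0$. Thus $\inf_D\Phi=\beta_0$.

By Corollary 1, this infimum is attained at some $x^*\in D$. Necessarily $\rho(x^*)=0$ and $f(x^*)=\beta_0\le r$. So $(u,r)\in E$.

ii) The function $f$ is bounded below on $D$, and $g$ is bounded below. Along a minimizing sequence, the pairs $(Ax_n,f(x_n))$ are therefore bounded. Let $(u,r)$ be a cluster point. By lower semicontinuity, $r+g(u)\le\inf_D(f+g\circ A)$. By i), some $x^*\in D$ satisfies $Ax^*=u$ and $f(x^*)\le r$. This point is optimal. $\square$

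In particular, taking for $g$ the indicator function of a compact set $Y$, we obtain attainment on $\{x\in D:Ax\in Y\}$ whenever this set meets $D_f$. For quadratic $f$ and polyhedral $D$, it is enough that $f$ be bounded below on this smaller set; see Kummer [12] and [14, Lemma 3.2]. For a non-polyhedral extension of the cubic theorem, see also Nghi and Tam [15].

We close with examples showing the role of the assumptions in the corollaries.

**Example 1.** Let $X=\mathbb R^3$, with coordinates $(x,y,z)$.

i) On $D=\mathbb R^3_+$ consider
$$f=(x+1-y^2)^2+(x-z^2)^2+(y-z)^2 .$$
This function is positive, and it tends to $0$ along the curve $y=\sqrt{x+1}$, $z=\sqrt x$. It is the sum of $y^4+z^4$ and a cubic polynomial. So Corollary 1 fails if inequality (3) is reversed, or if it is replaced by a sign condition on divided differences of any order greater than four. Likewise, $\psi_i(t)=t^4$ cannot be allowed in Corollary 2.

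ii) For $x,y\ge0$ let
$$G(x,y)=2x^{3/2}-3xy+y^3=(y-\sqrt x)^2(y+2\sqrt x).$$
On $D=\mathbb R^3_+$, the function $f=G(x+1,y)+G(x,z)+(y-z)^2$ is positive and tends to $0$ along the same curve. So $\psi_i(t)=t^{3/2}$ cannot be allowed in Corollary 2 either.

iii) Consider the cubic $f=z^2(1-x)-2zy$ on the set where $x^2+y^2\le1$ and $z\ge0$. It vanishes for $x=1$. For $x<1$, its minimum with respect to $z$ is
$$-\frac{y_+^2}{1-x}\ge-(1+x)>-2,$$
and the first inequality is an equality for $y=\sqrt{1-x^2}$. So the infimum is $-2$ and is not attained. Thus, in Corollary 3 ii), the assumption on $f^D_\infty$ cannot be replaced by boundedness from below of $f+g\circ A$ on $D$.
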